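# The Communication and Privacy Cost of Uncertainty Quantification in Federated Granger Causality Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Granger causality learning, each client observes one block of a linear dynamical system, and a server infers the edges between blocks. Existing methods for this setting exchange state estimates at every time step, and their variances carry no coverage guarantee. This paper determines how short valid confidence intervals can be under any interactive protocol. Suppose the clients hold $T$ observations and may send $k$ bits, or must be $\epsilon$-differentially private, in which case we set $k=T\epsilon^2$. For every causal graph, all client dimensions, and almost every system on that graph, the optimal width has order $T^{-1/2}$, $\min(k^{-1/2},T^{-1/4})$ or $k^{-1/2}$. We give the exact graph condition for each case. With independent process noises, for example, $O(\log T)$ bits achieve the centralized rate if every two clients have a common ancestor. Otherwise that rate requires $\Omega(T)$ bits. One protocol attains all three widths without knowing the graph. At regular systems we also find the exact optimal variance, which is the same for all bit budgets $\log T\ll k\ll T$.

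## 1 Introduction

A cross-client Granger edge states that the past of one client helps to predict another. Mohanty et al. (2025) estimate such edges in a state-space model by repeatedly exchanging states and gradients with a server. Mohanty, Mohamed and Gebraeel (2026) propagate approximate variances through this iteration and use them to test edges. Those variances describe one algorithm. They do not guarantee coverage, and they do not show how much uncertainty is unavoidable when data cannot be pooled.

Known lower bounds suggest a pessimistic answer. With independent samples, $k$ bits determine a cross-client correlation only to accuracy $k^{-1/2}$, however much data the clients hold (Hadar et al., 2019). The centralized rate then costs $\Omega(T)$ bits.

We show that dynamics can change this answer exponentially. An upstream client leaves its modes in the spectra of downstream clients, and each client can measure its own spectrum without communicating. We determine exactly when these local traces fix the cross-client edges. The analysis answers four questions:

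- **Sources:** What can be learned locally, and what requires aligned data?
- **Limits:** How much uncertainty remains after an arbitrary client–server exchange?
- **Structure:** How does the answer depend on the unknown graph?
- **Utility:** What is the smallest standard error available for an edge test?

**Main Contributions:**

**(1)** We construct a confidence set with finite-sample coverage. At every system, its accuracy matches a lower bound for all interactive protocols (Theorem 5.2).

**(2)** We classify the optimal interval width for all directed graphs and all client dimensions, under both independent and correlated process noise (Theorem 6.4). This is the main result.

**(3)** At regular systems, we derive and attain the exact efficiency bound under sublinear communication or strong privacy (Theorem 7.1).

## 2 Related Work

Estimation from vertically partitioned independent samples has been studied under bit constraints (Hadar and Shayevitz, 2019; Hadar et al., 2019; Rahmani et al., 2025; Tan and Han, 2026) and under privacy (Chakraborty et al., 2025; Auddy et al., 2026). The lower bounds for cross-covariances rest on the fact that marginal laws do not determine the target. Our Lemma 5.1 adapts the information bound and common-randomness reduction of Hadar et al., together with the privacy-to-information bound of McGregor et al. (2010). Our private sign exchange adapts the interactive estimator of Chakraborty et al.

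Amari (1989) showed that zero-rate estimation from discrete independent samples is governed by the projection of the score onto functions of the marginals; see also Han and Amari (1998). The information matrix in Section 7 is the spectral analogue of that projection. Describing optimal accuracy by a modulus of continuity follows Donoho and Liu (1991) and Cai and Low (2004).

It is classical that the components of a vector autoregression share their poles (Zellner and Palm, 1974). Nonnenmacher et al. (2017) suggest using shared eigenvalues to align non-overlapping neural recordings. Browning et al. (2025) show that a two-dimensional linear diffusion is not identified by separate observations of its coordinates. Geiger et al. (2015) study identification from one observed block. To our knowledge, no earlier work determines for which graphs the marginal laws identify the cross-client dynamics, or the resulting limits on federated inference.

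## 3 Preliminaries

**State Space Model.** There are $M\ge2$ clients with state dimensions $p_m$, and $p=\sum_m p_m$. Client $m$ observes $y_m^1,\dots,y_m^T$ from the stationary system
$$h^t=Ah^{t-1}+w^t,\qquad y_m^t=C_{mm}h_m^t+v_m^t .$$
Here $w^t\sim N(0,Q)$ and $v_m^t\sim N(0,R_m)$ are mutually independent white noises. A *system* is a pair $\theta=(A,Q)$ with $A$ stable and $Q\succ0$. The model $\Theta_{\rm cor}$ contains all systems. The model $\Theta_{\rm ind}$ contains those with block-diagonal $Q$.

Subscripts $m,n$ select client blocks, and brackets select entries. We write $i\in m$ if client $m$ owns coordinate $i$. The map $\mathcal B$ sets all off-diagonal client blocks to zero.

**Granger Graph.** For a directed graph $G$ on the clients, $\Theta(G)$ consists of the systems in $\Theta$ with $A_{mn}=0$ whenever $m\ne n$ and $n\to m$ is not an edge. "Almost every" refers to Lebesgue measure on $\Theta(G)$, so absent edges are exactly zero. Each client counts as its own ancestor.

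**Protocols.** The clients and the server post bits on a public board, in any bounded number of rounds. Each bit may depend on the writer's data and private coins, on public coins $Z$, and on earlier bits. The server has no data. The transcript is $\Pi$. A protocol has *budget* $k$ in either of two senses:

- **Bits:** $\Pi$ has at most $k$ bits.
- **Privacy:** $k=T\epsilon^2$ with $\epsilon\le1$, and, given $Z$, changing one vector $y_m^t$ changes the probability of any transcript by a factor of at most $e^\epsilon$.

All results hold in both senses.

## 4 Sources of Information

**Assumptions.**

**(A1) *Sensors*.** Each $C_{mm}$ is known and has full column rank, and each $R_m\succ0$ is known. All of $A$ and $Q$ is unknown, including the diagonal blocks and the graph.

**(A2) *Parameter Set*.** The system lies in a known compact subset $\mathcal K$ of the model $\Theta\in\{\Theta_{\rm ind},\Theta_{\rm cor}\}$.

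**(A3) *Budget*.** $T$ is sufficiently large and $k_{\min}\le k\le T$. Here $k_{\min}=C_0\log T$ for bits, with $C_0$ a large constant, and $k_{\min}=\log^2T$ for privacy.

Under (A1), a client can replace $y_m^t$ by its generalized least-squares estimate of $h_m^t$. The residual is independent noise with a known law, which the client can simulate privately. We therefore take $C_{mm}=I$. From now on, $c$ and $C$ denote positive constants that do not depend on $T$ or $k$.

Let $P=APA^\top+Q$ and $R=\operatorname{diag}(R_m)$. The autocovariances and spectral density are
$$\Gamma(\ell)=\mathbb E\,y^{t+\ell}y^{t\top}=A^\ell P+\mathbf 1_{\ell=0}R\quad(\ell\ge0),\qquad f(\omega)=\sum_{\ell\in\mathbb Z}\Gamma(\ell)e^{-\mathrm i\ell\omega}.$$

**Sources.** We distinguish two sources of information.

**(S1) *Local*.** Without any exchange, the clients can estimate the blocks of
$$\gamma(\theta)=\big(\mathcal B\,\Gamma(\ell)\big)_{0\le\ell<2p}.$$
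We call $\theta$ *regular* if the differential $D\gamma(\theta)$ is injective on the tangent space of the whole model $\Theta$.

**(S2) *Joint*.** Other quantities require time-aligned data from different clients. We use only the sign correlations
$$\sigma(\theta)=\big(\mathbb E\,s^{t+\ell}s^{t\top}\big)_{\ell=0,1},\qquad s^t=\operatorname{sign}(y^t).$$

## 5 Uncertainty under Any Protocol

### 5.1 During Communication

The first result limits what a transcript reveals about perturbations that no client can see alone.

**Lemma 5.1 (Information in a Transcript).** *Let the stacked data have law $N(0,\Sigma+sD)$ with $\Sigma\succeq cI$. Write $D=D_1+D_2$ with symmetric summands, where $D_2$ vanishes on every pair of observations held by the same client. For any protocol with budget $k$, the Fisher information $\mathcal I$ of $(\Pi,Z)$ about $s$ at $s=0$ satisfies*
$$\sqrt{\mathcal I}\le 2^{-1/2}\|\Sigma^{-1/2}D_1\Sigma^{-1/2}\|_F+M^{5/2}c^{-1}\|D_2\|_{\rm op}\sqrt k .$$

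### 5.2 At the Server

Consider the following protocol with $L\ge2p$ lags. Every posted average is clipped to the range of its noiseless version and rounded to a multiple of $1/T$.

**(I) Local moments.** Each client posts its diagonal block of
$$\hat\Gamma(\ell)=T^{-1}\sum_{t\le T-\ell}y^{t+\ell}y^{t\top},\qquad 0\le \ell<L,$$
with each product clipped at $\pm C\log T$. Under privacy, it first adds Laplace noise of scale $CL\log T/(T\epsilon)$. Call the resulting block-diagonal matrix $\tilde\Gamma(\ell)$, and let $\hat\gamma$ collect the first $2p$ lags.

**(II) Signs.** Under a bit budget, the clients post $s^t$ for $t\le k/(2p)$, and $\hat\sigma$ is the sample version of $\sigma$. Under privacy, they post all $T$ sign vectors by randomized response at level $\epsilon/(3p)$ per sign. This gives unbiased versions $\tilde s^t$. In a second round, the owner of coordinate $i$ posts $(T-1)^{-1}\sum_{t<T}s^{t+\ell}[i]\,\tilde s^t[j]$ plus Laplace noise of scale $C/k$. These numbers form $\hat\sigma$.

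**(III) Inversion.** The server outputs $\hat{\mathcal C}=\{\theta'\in\mathcal K:\mathcal S(\theta')\le c_\alpha\}$, where
$$\mathcal S(\theta')=\sqrt k\,\|\hat\sigma-\sigma(\theta')\|+\sqrt T\,\|\hat\gamma-\gamma(\theta')\| .$$

Fix $0<\alpha\le1/5$. A confidence set is *honest* if it contains $\theta$ with probability at least $1-\alpha$ for every $\theta\in\mathcal K$. Define
$$d(\theta,\theta')=\sqrt k\,\|\theta-\theta'\|+\sqrt T\,\|\gamma(\theta)-\gamma(\theta')\| .$$

**Theorem 5.2 (Optimal Honest Confidence Sets).** *There are constants $c_\alpha,c,C$ such that the following hold for every $\theta\in\mathcal K$.*

*(a) With $L=2p$, the protocol above has budget $k$. With probability at least $1-\alpha$,*
$$\theta\in\hat{\mathcal C}\subseteq\{\theta':d(\theta,\theta')\le C\}.$$

*(b) Let $\theta'\in\mathcal K$ satisfy $d(\theta,\theta')\le c$. Under $\theta$, any honest set from any protocol with budget $k$ contains both $\theta$ and $\theta'$ with probability at least $1/2$.*

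The *width* of a set is the largest diameter of its projection onto a cross-client entry of $A$. Let $W(\theta)$ be the infimum of all $w$ such that some honest set with budget $k$ has width at most $w$ with probability at least $3/4$ under $\theta$. The protocol in this definition may be tailored to $\theta$. Let $\Delta_\theta(r)$ be the largest change in a cross-client entry over all $\theta'\in\mathcal K$ with $d(\theta,\theta')\le r$. Theorem 5.2 gives
$$\Delta_\theta(c)\le W(\theta)\le2\Delta_\theta(C).\tag{1}$$

## 6 Impact of the Causal Graph

By (1), the optimal width depends on how far an edge can move while the local laws barely change. Suppose $A$ has simple eigenvalues. Write $A=\sum_j\lambda_ju_j\tilde u_j^\top$ with $\tilde u_j^\top u_l=\delta_{jl}$. The vectors may be complex, and $\top$ never conjugates. Set $g_j=P\tilde u_j$. Then
$$(A^\ell P)_{mm}=\sum_j\lambda_j^\ell N_{jm},\qquad N_{jm}=u_{jm}g_{jm}^\top ,\tag{2}$$
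where $u_{jm}$ and $g_{jm}$ are the blocks belonging to client $m$.

**Lemma 6.1 (What Local Data Determine).** *Suppose the eigenvalues are simple and, for each $j$, some $N_{jm}$ is nonzero. Let $\mu=(\lambda_j,N_{jm})_{j,m}$. Then $\|\mu(\theta')-\mu(\theta)\|\le C\|\gamma(\theta')-\gamma(\theta)\|$ for $\theta'$ near $\theta$. Hence $\ker D\gamma\subseteq\ker D\mu$.*

Local data therefore reveal the products $u_{jm}g_{jm}^\top$, whereas $A$ depends on the factors $u_{jm}$. Whether the factors can be separated depends on two graph properties:

- $G$ is **rooted** if some client is an ancestor of all clients. Equivalently, every two clients have a common ancestor.
- $G$ is **looped** if every edge lies on a directed cycle and joins two clients of state dimension at least two.

In the next two propositions, $\theta'$ ranges over a neighborhood of $\theta$ in the whole model, so it may have any graph. An *edge-moving curve* is a smooth curve $\theta_s$ in the model, with $\theta_0=\theta$, along which some cross-client entry has nonzero derivative at $s=0$.

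**Proposition 6.2 (Independent Process Noise).** *For almost every $\theta\in\Theta_{\rm ind}(G)$:*

*(a) If $G$ is rooted, then $\theta$ is regular, and $\|\theta'-\theta\|\le C\|\gamma(\theta')-\gamma(\theta)\|$.*

*(b) Otherwise, $\|\theta'-\theta\|\le C\|\gamma(\theta')-\gamma(\theta)\|^{1/2}$, and some edge-moving curve has $\gamma(\theta_s)-\gamma(\theta)=O(s^2)$.*

**Proposition 6.3 (Correlated Process Noise).** *For almost every $\theta\in\Theta_{\rm cor}(G)$:*

*(a) If $G$ is looped, then $\|A'-A\|\le C\|\gamma(\theta')-\gamma(\theta)\|$. If $G$ is also connected, then $\theta$ is regular.*

*(b) If $G$ is not looped, then $\gamma$ is constant on some edge-moving curve.*

Combining these propositions with (1) gives the main result.

**Theorem 6.4 (Classification of Edge Uncertainty).** *Fix any directed graph $G$ and any dimensions $p_1,\dots,p_M$. For almost every $\theta\in\Theta(G)$ in the interior of $\mathcal K$, the optimal width has the following order, uniformly over $k_{\min}\le k\le T$:*

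| Process noise | Graph | Order of $W(\theta)$ |
|---|---|---|
| Independent | rooted | $T^{-1/2}$ |
| Independent | not rooted | $\min(k^{-1/2},\,T^{-1/4})$ |
| Correlated | looped | $T^{-1/2}$ |
| Correlated | not looped | $k^{-1/2}$ |

*The protocol of Section 5.2, which does not use $G$, attains the stated order in every row.*

In the first and third rows, the centralized rate needs only one round of $O(\log T)$ bits. It is also attainable with privacy level $\epsilon=\log T/\sqrt T$. In the other two rows, it requires $\Omega(T)$ bits or $\epsilon=\Omega(1)$, regardless of the number of rounds.

## 7 Downstream Utility

To select edges, retain a cross-client entry whenever the projection of $\hat{\mathcal C}$ onto it excludes zero. By Theorem 5.2, the probability of retaining any spurious entry is at most $\alpha$ at every system in $\mathcal K$.

At regular systems we can also find the best standard error. For a direction $\nu$, let $\dot f_\nu$ be the derivative of $f$. Let $X_\nu(\omega)$ be the block-diagonal Hermitian solution of
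$$\mathcal B(fX_\nu f)=\mathcal B\dot f_\nu .$$
It exists and is unique because $X\mapsto\mathcal B(fXf)$ is positive definite on block-diagonal Hermitian matrices. Define $J=J(\theta)$ by
$$\nu^\top J\nu'=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}(X_\nu fX_{\nu'}f)\,d\omega=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}(X_\nu\dot f_{\nu'})\,d\omega .\tag{3}$$
If $\nu^\top J\nu=0$, then $\mathcal B\dot f_\nu\equiv0$. Hence $J\succ0$ at every regular system.

**Theorem 7.1 (Exact Optimal Variance).** *Let $\theta$ be regular and interior to $\mathcal K$. Suppose $k/k_{\min}\to\infty$ and $k/T\to0$.*

*(a) The protocol of Section 5.2, with $L\to\infty$ slowly, has budget $k$ and yields an estimator satisfying*
$$\sqrt T(\hat\theta-\theta_T)\Rightarrow N(0,J^{-1})$$
*under every sequence $\theta_T\to\theta$.*

*(b) Let $\hat b$ be an estimator of $b^\top\theta$ from any protocols with budget $k$. Suppose $\sqrt T(\hat b-b^\top\theta_T)$ has the same limit law under $\theta_T=\theta+\nu/\sqrt T$ for every $\nu$. Then that law has variance at least $b^\top J^{-1}b$.*

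Wald tests based on $J(\hat\theta)^{-1}/T$ thus have asymptotically exact level at regular systems. Further client–server iterations cannot lower this variance while the budget remains $o(T)$.

## 8 Examples

**How an edge appears locally.** Take two scalar clients with $A=\left(\begin{smallmatrix}a&0\\ x&b\end{smallmatrix}\right)$ and $Q=\operatorname{diag}(q_1,q_2)$. Then
$$f_{22}(\omega)=\frac{q_2+x^2q_1|1-ae^{-\mathrm i\omega}|^{-2}}{|1-be^{-\mathrm i\omega}|^2}+R_2 .$$
Client 1 knows $a$ and $q_1$. Client 2 sees the pole $a$ with a weight proportional to $x^2$. Aligned data supply the sign of $x$.

**Two clients of dimension two.** Theorem 6.4 gives the following widths. The middle row is the two-client design of Mohanty, Mohamed and Gebraeel (2026).

| Graph | Independent noise | Correlated noise |
|---|---|---|
| no edge | $\min(k^{-1/2},T^{-1/4})$ | $T^{-1/2}$ |
| $1\to2$ | $T^{-1/2}$ | $k^{-1/2}$ |
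| $1\leftrightarrow2$ | $T^{-1/2}$ | $T^{-1/2}$ |

The two columns concern different systems. In the first row, a nonzero $Q_{12}$ makes a new edge visible to first order.

**Aligned data cannot be omitted.** Consider
$$A=\tfrac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\ Q=\tfrac34I,\qquad A'=\tfrac14\begin{pmatrix}3&-\sqrt5\\ \sqrt5&-3\end{pmatrix},\ Q'=\tfrac12I .$$
Here $P=I$, while $P'$ has unit diagonal and off-diagonal entry $1/\sqrt5$. Both $AP$ and $A'P'$ have diagonal $(\frac12,-\frac12)$, and $A^2=A'^2=I/4$. The local laws therefore coincide, although one system has no edges and the other has feedback. Step (II) excludes such distant alternatives.

## 9 Limitations

The results assume linear Gaussian dynamics with known sensors and known, fixed state dimensions. Finite state dimension is essential: if the cross-spectrum could vary freely, Lemma 5.1 would limit its accuracy to order $k^{-1/2}$. The constants in Theorem 6.4 depend on the system and can be large under weak coupling or nearly equal eigenvalues. That theorem describes the widest edge interval at almost every system. Individual edges and exceptional systems are covered only by the implicit description in Theorem 5.2. We give no bound on the server's computation and report no experiments.

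## References

- Amari, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. *Ann. Inst. Statist. Math.*
- Auddy, A., Cai, T. T., Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
- Böttcher, A., Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices.* Springer.
- Browning, A. P., et al. (2025). Exact identifiability analysis for a class of partially observed near-linear stochastic differential equation models. arXiv:2503.19241.
- Cai, T. T., Low, M. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.*
- Chakraborty, A., Auddy, A., Cai, T. T. (2025). When data can't meet: Estimating correlation across privacy barriers. *NeurIPS.*
- Donoho, D., Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
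- Dwork, C., Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy.*
- Geiger, P., Zhang, K., Gong, M., Janzing, D., Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML.*
- Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC.*
- Hadar, U., Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory.*
- Han, T. S., Amari, S. (1998). Statistical inference under multiterminal data compression. *IEEE Trans. Inf. Theory.*
- Kolmogorov, A. N., Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*
- McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS.*
- Mohanty, A., Mohamed, N., Ramanan, P., Gebraeel, N. (2025). Federated Granger causality learning for interdependent clients with state space representation. *ICLR.*
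- Mohanty, A., Mohamed, N., Gebraeel, N. (2026). Uncertainty quantification in federated Granger causality learning. arXiv:2602.13004.
- Nonnenmacher, M., Turaga, S., Macke, J. (2017). Extracting low-dimensional dynamics from multiple large-scale neural population recordings by learning to predict correlations. *NeurIPS.*
- Rahmani, M. R., Yassaee, M. H., Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.
- Sullivant, S., Talaska, K., Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.*
- Tan, J. Y., Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.
- Zellner, A., Palm, F. (1974). Time series analysis and simultaneous equation econometric models. *J. Econometrics.*

# Technical Appendix

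## A Proofs

Let $\mathcal T(a)$ be the $T\times T$ block Toeplitz matrix with symbol $a$, so the data have covariance $\mathcal T(f)$. Uniformly on $\mathcal K$, we have $cI\preceq f\preceq CI$, and $\Gamma(\ell)$ and its $\theta$-derivatives decay geometrically. We use four standard facts.

**(F1)** We have $\|\mathcal T(a)\|_{\rm op}\le\sup\|a\|_{\rm op}$, and $\mathcal T(a)\succeq cI$ if $a\succeq cI$. For smooth symbols, $\|\mathcal T(a)\mathcal T(b)-\mathcal T(ab)\|_F=O(1)$ (Böttcher and Silbermann, 1999). Hence $T^{-1}\operatorname{tr}\prod_i\mathcal T(a_i)^{\pm1}\to(2\pi)^{-1}\int\operatorname{tr}\prod_ia_i^{\pm1}$ when the inverted symbols are positive definite.

**(F2)** The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation in absolute value (Kolmogorov and Rozanov, 1960).

**(F3)** Laplace noise of scale ($\ell_1$-sensitivity)$/\epsilon$ gives $\epsilon$-privacy, and privacy levels add under adaptive composition. Two laws whose ratio lies in $[e^{-\epsilon},e^\epsilon]$ have relative entropy at most $\epsilon(e^\epsilon-1)$ (Dwork and Roth, 2014).

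**(F4)** The Hellinger distance $H=\|\sqrt{q_0}-\sqrt{q_1}\|_2$ bounds total variation, cannot increase under a common map, and is weakly lower semicontinuous. Along a smooth path of laws, $H\le\frac12\int_0^1\sqrt{\mathcal I_s}\,ds$.

### A.1 Lemma 5.1

The score of $(\Pi,Z)$ is the conditional expectation of the Gaussian score, which is linear in $D$. By the triangle inequality we may treat $D_1$ and $D_2$ separately. The first term of the bound is the square root of the information in the full data in direction $D_1$.

For $D_2$, write $y=\zeta+\sqrt c\,\xi$ with independent $\zeta\sim N(0,\Sigma-cI)$ and $\xi\sim N(0,I+sD_2/c)$. The score of $(\zeta,\xi)$ at $s=0$ is
$$c^{-1}\sum_{m<n}\xi_m^\top(D_2)_{mn}\xi_n .$$
It suffices to bound its conditional expectation given $\mathcal F=(\Pi,Z,\zeta)$. At $s=0$ the vectors $\xi_m$ are independent. They remain independent given $\mathcal F$, because the probability of a transcript is a product of one factor per client.

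Let $\iota=I(\xi;\mathcal F)=I(\xi;\Pi\mid Z,\zeta)$, in nats. Under a bit budget, $\iota\le k$. Under privacy, independence of the $\xi_m^t$, the chain rule and (F3) give
$$\iota\le\sum_{m,t}I(\xi_m^t;\Pi\mid\xi_{-(m,t)},Z,\zeta)\le MT\epsilon(e^\epsilon-1)\le2Mk .$$

Fix $m<n$. Take the singular value decomposition of $(D_2)_{mn}/\|D_2\|_{\rm op}$, and write its vector of singular values as a convex combination of sign vectors. This expresses $\xi_m^\top(D_2)_{mn}\xi_n/\|D_2\|_{\rm op}$ as a convex combination of variables $X^\top Y$. Here $X,Y\in\mathbb R^r$ are orthonormal coordinates of $\xi_m$ and $\xi_n$.

Let $V_X,V_Y$ be their covariances given $\mathcal F$. Conditional independence and $x\ge1+\log x$ give
$$\operatorname{Var}(X^\top Y\mid\mathcal F)\ge\operatorname{tr}(V_XV_Y)\ge r+\log\det V_X+\log\det V_Y .$$
The Gaussian maximum-entropy bound gives $-\mathbb E\log\det V_X\le2I(X;\mathcal F)$, and likewise for $Y$. Since $\operatorname{Var}(X^\top Y)=r$ and $X,Y$ are independent,
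$$\mathbb E\big(\mathbb E[X^\top Y\mid\mathcal F]\big)^2\le2I(X;\mathcal F)+2I(Y;\mathcal F)\le2\iota\le4Mk .$$
Summing the $L^2$ norms over the $\binom M2$ pairs proves the lemma. ∎

### A.2 Theorem 5.2

**Part (a).** Under a bit budget, Step (I) uses $O(L\log T)$ bits and Step (II) uses at most $k/2$. Under privacy, Step (I) has sensitivity $O(L\log T/T)$. Since $|\tilde s^t[j]|\le C/\epsilon$, the second round of Step (II) has sensitivity $O(1/(T\epsilon))$. With suitable constants, each of the three releases is $\epsilon/3$-private. So the budget is $k$ in both senses.

Each entry of $\hat\Gamma(\ell)$ is a Gaussian quadratic form whose matrix has squared Frobenius norm at most $1/T$. Its bias is at most $\ell\|\Gamma(\ell)\|/T$. Hence
$$\mathbb E\|\hat\Gamma(\ell)-\Gamma(\ell)\|^2\le C/T\qquad(0\le\ell<T).\tag{4}$$
By Gaussian tail bounds, no product is clipped outside an event of probability $1/T$. The Laplace noise in Step (I) has scale $CL\log T/\sqrt{Tk}=O(T^{-1/2})$.

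By (F2), the sign products have geometrically decaying covariances. Given the data, the randomized-response errors are independent and centered, so they add variance $O(1/(T\epsilon^2))$. Thus $\mathbb E\|\hat\sigma-\sigma\|^2\le C/k$ in both settings. Chebyshev's inequality now gives $\mathbb P_\theta(\mathcal S(\theta)\le c_\alpha)\ge1-\alpha$, uniformly on $\mathcal K$.

For $\ell=0,1$, the Gaussian arcsine identity gives
$$\Gamma(\ell)[i,j]=\sqrt{\Gamma(0)[i,i]\,\Gamma(0)[j,j]}\;\sin\!\big(\tfrac\pi2\sigma_\ell[i,j]\big).$$
Also $P=\Gamma(0)-R$, $A=\Gamma(1)P^{-1}$ and $Q=P-APA^\top$. So $\theta$ is a Lipschitz function of $(\sigma,\gamma)$ on $\mathcal K$. Since $k\le T$,
$$d(\theta,\theta')\le C\big(\mathcal S(\theta)+\mathcal S(\theta')\big),\tag{5}$$
which proves (a).

**Part (b).** The sequence $\mathcal B(A'^\ell P'-A^\ell P)$ satisfies a linear recurrence of order $2p$. Its characteristic polynomial is the product of those of $A$ and $A'$. The corresponding companion matrices form a compact stable family, so their powers decay geometrically and uniformly. Therefore
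$$\sup_\omega\|\mathcal B(f_{\theta'}-f_\theta)\|\le C\|\gamma(\theta')-\gamma(\theta)\| .$$
We also have $\sup_\omega\|f_{\theta'}-f_\theta\|\le C\|\theta'-\theta\|$.

Interpolate linearly between $\mathcal T(f_\theta)$ and $\mathcal T(f_{\theta'})$, and apply Lemma 5.1 with $D_1=\mathcal T(\mathcal B(f_{\theta'}-f_\theta))$. This gives $\sqrt{\mathcal I_s}\le Cd(\theta,\theta')$ along the path. For small $c$, (F4) bounds the total variation distance between the two laws of $(\Pi,Z)$ by $1/10$. Under $\theta$, an honest set then contains both systems with probability at least $1-2\alpha-1/10\ge1/2$. ∎

### A.3 Lemma 6.1 and a Genericity Principle

By (2), $\gamma$ is a polynomial function of $\mu$, with differential
$$\sum_j\big(\lambda_j^\ell\dot N_{jm}+\ell\lambda_j^{\ell-1}\dot\lambda_jN_{jm}\big),\qquad0\le\ell<2p .$$
The confluent Vandermonde matrix is invertible. So this expression vanishes only if all $\dot N_{jm}$ and $\dot\lambda_jN_{jm}$ vanish, which forces $\dot\mu=0$. The map $\mu\mapsto\gamma$ is therefore locally bi-Lipschitz. Since $\mu$ is smooth near $\theta$, the lemma follows. ∎

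**Labellings.** For $\theta\in\Theta(G)$, the matrix $A$ is block triangular over the strongly connected components of $G$. A *labelling* assigns the eigenvalues of each component to the coordinates of that component. If the eigenvalues are simple, $u_j$ is supported on the descendants of the owner of $j$, and $\tilde u_j$ on its ancestors.

**Genericity principle.** The matrices
$$F_j=u_j\tilde u_j^\top=\prod_{l\ne j}\frac{A-\lambda_lI}{\lambda_j-\lambda_l},\qquad F_jP=u_jg_j^\top$$
are rational in $(\theta,\lambda)$. So are their differentials, because $\dot\lambda_j=\operatorname{tr}(F_j\dot A)$.

Suppose a matrix with such rational entries has rank at least $r$, under every labelling, at one parameter with the required zero pattern and simple eigenvalues. Choose a linear combination of its $r\times r$ minors that is nonzero there for every labelling. The product of its numerators over all labellings is symmetric in the eigenvalues of each component. It is therefore a nonzero polynomial in $\theta$. Hence the rank is at least $r$ for almost every $\theta\in\Theta(G)$.

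One example thus suffices for each rank or nonvanishing condition below. Fix $\Lambda=\operatorname{diag}(a_1,\dots,a_p)$ with algebraically independent $a_i\in(0,1)$. The example $(\Lambda,I)$ shows that the hypotheses of Lemma 6.1 hold almost everywhere.

### A.4 Proposition 6.2

Call two clients *related* if they have a common ancestor. The equation $P=APA^\top+Q$ gives
$$g_j=(I-\lambda_jA)^{-1}Q\tilde u_j .\tag{6}$$
Since $Q$ is block diagonal, $u_{jn}=g_{jn}=0$ whenever $n$ is unrelated to the owner of $j$. A *choice* selects one of $u_{jn},g_{jn}$ for each such pair $(j,n)$.

**Claim.** *For almost every $\theta\in\Theta_{\rm ind}(G)$ and every choice, the map $\theta'\mapsto(\gamma,\text{chosen vectors})$ has an injective differential at $\theta$.*

For the pairs in question, $\dot u_{jn}=0$ means that block row $n$ of $F_j$ has zero derivative. Similarly, $\dot g_{jn}=0$ means that block column $n$ of $F_jP$ has zero derivative. So the genericity principle applies. The Claim does not depend on the labelling, and it suffices to find one example.

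**Step 1: The example.** Give the edges of $G$ positive lengths that are linearly independent over $\mathbb Q$. Let $Q=I$. Let $A$ have the diagonal blocks of $\Lambda$, and fill the block of each edge with the constant $\eta^{\text{length}}$. We let $\eta\downarrow0$, label $\lambda_j\to a_j$, and normalize $u_j[j]=1$.

For a directed path $\pi$ of length $|\pi|$, define
$$\beta_\pi(z)=\prod_{r\text{ interior client of }\pi}\ \sum_{l\in r}\frac1{z-a_l}.$$
Fix $j\in m$ and $i\in n\ne m$. Iterating the eigenvector equation expresses $u_j[i]$ as a convergent sum over walks from $j$ to $i$ that do not return to $j$. Each walk contributes its edge weights and a factor $(\lambda_j-a_l)^{-1}$ for each vertex $l$ after the first. Thus $u_j[i]=0$ if there is no path from $m$ to $n$. Otherwise, for the unique shortest path $\pi$,
$$u_j[i]\sim\eta^{|\pi|}\frac{\beta_\pi(a_j)}{a_j-a_i}.\tag{7}$$
The vector $\tilde u_j$ has the same expansion with the edges reversed.

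A *trek* is a pair of directed walks $(\pi,\pi')$ from a common client $r$ to $m$ and to $n$, respectively (as in Sullivant et al., 2010). Expanding the resolvent in (6) expresses $g_j[i]$ as a sum over treks.

Suppose $m$ and $n$ are related. The two sides of a shortest trek are paths that meet only at $r$. Such a trek is determined by its edge set, so the shortest trek is unique. With $z=1/a_j$, the coefficient of $\eta^{|\pi|+|\pi'|}$ in $g_j[i]$ is
$$\frac z{z-a_i}\times\begin{cases}\beta_{\pi'}(z)/(z-a_j),&r=m,\\[2pt] \beta_\pi(a_j)/(a_j-a_i),&r=n,\\[2pt] \beta_\pi(a_j)\beta_{\pi'}(z)\sum_{l\in r}\dfrac1{(a_j-a_l)(z-a_l)},&\text{otherwise.}\end{cases}$$
These coefficients, and the one in (7), are nonzero rational functions of $a_1,\dots,a_p$ over $\mathbb Q$. By algebraic independence they do not vanish.

It follows that $\kappa_{ij}=\lim_{\eta\to0}u_j[i]/g_j[i]$ exists. If $r\neq m$, every path from $m$ to $n$ is longer than the shortest trek, and $\kappa_{ij}=0$. If $r=m$, then
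$$\kappa_{ij}=\frac{\beta_{\pi'}(a_j)}{\beta_{\pi'}(z)}\cdot\frac{(z-a_j)(z-a_i)}{z(a_j-a_i)}.\tag{8}$$

**Step 2: The limiting equations.** Suppose injectivity fails along a sequence $\eta\to0$. Pass to a subsequence on which the choice is fixed and unit kernel vectors converge to $(\dot A,\dot Q)\neq0$. The eigenvectors are smooth near $(\Lambda,I)$. At that point, the eigenvector equations and (6) give, for $j\in m$ and $i\in n\ne m$,
$$\dot u_j[i]=\frac{\dot A[i,j]}{a_j-a_i},\qquad \dot g_j[i]=\frac z{z-a_i}\left(\frac{\dot A[i,j]}{z-a_j}+\frac{\dot A[j,i]}{a_j-a_i}\right).\tag{9}$$
We show that $\dot A[i,j]=\dot A[j,i]=0$.

*Related clients.* Along the sequence, Lemma 6.1 gives $\dot N_{jn}[i,i]=0$. Divide by $g_j[i]$ and pass to the limit to obtain
$$\dot u_j[i]+\kappa_{ij}\dot g_j[i]=0 .$$
The same equation holds with $i$ and $j$ exchanged. By symmetry, assume $r\ne n$. Then $\kappa_{ji}=0$, so $\dot A[j,i]=0$. If also $r\ne m$, then $\dot A[i,j]=0$ for the same reason. If $r=m$, then (8) and (9) give
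$$\frac{\dot A[i,j]}{a_j-a_i}\left(1+\frac{\beta_{\pi'}(a_j)}{\beta_{\pi'}(1/a_j)}\right)=0 .$$
The rational function $\beta_{\pi'}(a_j)+\beta_{\pi'}(1/a_j)$ either equals $2$ or has a pole at some $a_j=a_l$. It is therefore nonzero, and $\dot A[i,j]=0$.

*Unrelated clients.* One of $\dot u_j[i],\dot g_j[i]$ vanishes, and so does one of $\dot u_i[j],\dot g_i[j]$. If at least one of these two equations concerns $u$, then (9) gives a triangular system for $(\dot A[i,j],\dot A[j,i])$ with nonzero diagonal. If both concern $g$, the determinant is a nonzero multiple of
$$\frac{a_ia_j}{(1-a_i^2)(1-a_j^2)}+\frac1{(a_i-a_j)^2}>0 .$$
Both entries again vanish.

So $\dot A$ is block diagonal. The limit also lies in $\ker D\gamma(\Lambda,I)$, and $P$ is diagonal at that point. Lag zero gives $\mathcal B\dot P=0$. Lag one then gives $\dot AP=0$, so $\dot A=0$. Finally, $\dot Q=\mathcal B(\dot P-\Lambda\dot P\Lambda)=0$. This contradiction proves the Claim.

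**Step 3: The upper bounds.** If $G$ is rooted, there are no unrelated pairs, and the Claim is part (a).

Otherwise, let $\delta=\|\gamma(\theta')-\gamma(\theta)\|$. For each unrelated pair, Lemma 6.1 gives
$$\|u_{jn}(\theta')\|\,\|g_{jn}(\theta')\|\le C\delta .$$
Choose the smaller factor, which is $O(\sqrt\delta)$. The chosen vectors vanish at $\theta$, and each of the finitely many maps in the Claim is bi-Lipschitz near $\theta$. Hence $\|\theta'-\theta\|\le C\sqrt\delta$.

**Step 4: The curve.** Let $m,n$ be unrelated, so the processes $h_m$ and $h_n$ are independent. Let $\Omega$ have two nonzero blocks: an arbitrary $\Omega_{mn}\ne0$, and $\Omega_{nm}=-Q_{nn}\Omega_{mn}^\top Q_{mm}^{-1}$. Then $\Omega Q+Q\Omega^\top=0$. So the process $e^{s\Omega}h^t$ follows the system
$$\theta_s=(e^{s\Omega}Ae^{-s\Omega},\,Q)\in\Theta_{\rm ind}.$$
Its autocovariances have derivative $\Omega A^\ell P+A^\ell P\Omega^\top$ at $s=0$. The diagonal blocks of this matrix vanish because $(A^\ell P)_{mn}$ and $(A^\ell P)_{nm}$ are zero. Thus $\gamma(\theta_s)-\gamma(\theta)=O(s^2)$.

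On the other hand, $\dot A_{mn}=\Omega_{mn}A_{nn}-A_{mm}\Omega_{mn}$. This is nonzero whenever $A_{mm}$ and $A_{nn}$ have disjoint spectra, which holds almost everywhere. ∎

### A.5 Proposition 6.3

We use $(A,P)$ as coordinates. The map $(A,P)\mapsto(A,P-APA^\top)$ is a diffeomorphism from an open set onto $\Theta_{\rm cor}$, and it preserves the zero pattern of $A$. The genericity principle holds in these coordinates, and its examples need not satisfy $Q\succ0$.

**Lemma A.1 (Rigidity).** *Let $G$ be strongly connected, with all $p_m\ge2$. For almost every $(A,P)$, each solution $\tau\in\mathbb C^{p\times M}$ of*
$$\sum_j(\tau_{jm}-\tau_{jn})\,(F_jP+PF_j^\top)_{mn}=0\qquad(n<m)\tag{10}$$
*has $\tau_{jm}$ independent of $m$.*

*Proof.* The conclusion says that (10) has rank $p(M-1)$, so one example suffices. Number the clients so that each $m>1$ has a parent $r(m)<m$. Pick a coordinate $i_m$ in each client. Fix $P\succ0$ with all entries and all $2\times2$ minors nonzero. For a large constant $K$, set
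$$B=\sum_{m>1}K^me_{i_m}e_{i_{r(m)}}^\top,\qquad A=\Lambda+\eta(B\Lambda-\Lambda B).$$
The eigenvector matrix is $I+\eta B+O(\eta^2)$.

By subtracting a function of $j$, normalize $\tau_{jm}=0$ for $j\in m$. Suppose there are normalized unit solutions along a sequence $\eta\to0$, and pass to a convergent subsequence.

Fix $n<m$. Put $\Psi=\operatorname{diag}_j(\tau_{jm}-\tau_{jn})$ and $Y=B\Psi-\Psi B$. Equation (10) becomes
$$(\Psi P+P\Psi)_{mn}+\eta\,(YP+PY^\top)_{mn}=O(\eta^2).$$
The first term always lies in the fixed subspace
$$V_{mn}=\big\{\big((x_i+x'_j)P[i,j]\big)_{i\in m,\,j\in n}:x\in\mathbb C^{p_m},\,x'\in\mathbb C^{p_n}\big\}.$$
Hence, for the limiting $\tau$, the first term vanishes and $(YP+PY^\top)_{mn}\in V_{mn}$.

The first conclusion gives $\tau_{in}=\tau_{jm}$ for all $i\in m$ and $j\in n$. So there is a symmetric array $\chi$ with zero diagonal such that $\tau_{jm}=\chi_{nm}$ whenever $j\in n$.

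For the second conclusion, let $Z_{mn}$ be the $(m,n)$ block of $e_{i_m}e_{i_{r(m)}}^\top P$. Then
$$(YP)_{mn}=K^mb_{mn}Z_{mn},\qquad b_{mn}=\chi_{r(m)m}-\chi_{r(m)n}+\chi_{mn},$$
while $(PY^\top)_{mn}=O(K^n\|\chi\|)$, with a constant depending only on $P$.

The matrix $Z_{mn}$ is not in $V_{mn}$. Indeed, it has a zero row because $p_m\ge2$, so membership would force $x'$ to be constant. Rows $i_m$ and $i_{r(m)}$ of $P$ would then be proportional on the $p_n\ge2$ columns of client $n$, contradicting the choice of $P$.

Projecting away from $V_{mn}$ now gives $|b_{mn}|\le C\|\chi\|/K$, with $C$ independent of $K$. The linear map $\chi\mapsto b$ is injective. To see this, suppose $b=0$. Taking $n=r(m)$ gives $\chi_{r(m)m}=0$. Then $\chi_{mn}=\chi_{r(m)n}$, which is zero by induction on $m$. For large $K$ we conclude that $\chi=0$, contradicting $\|\tau\|=1$. ∎

**Part (a).** Every connected component of a looped graph is strongly connected. Each component is either a single client or has all $p_m\ge2$. Almost everywhere, the following hold:

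- Every $g_{jm}$ is nonzero. Take $A=\Lambda$ and a $P$ without zero entries as the example.
- We have $u_{jm}\ne0$ exactly when $m$ lies in the component of $j$. This follows from (7).
- Lemma A.1 applies to every component with at least two clients.

Let $(\dot A,\dot P)\in\ker D\gamma$. Lemma 6.1 gives $\dot\lambda_j=0$ and
$$\dot u_{jm}g_{jm}^\top+u_{jm}\dot g_{jm}^\top=0 .$$
Outside the component of $j$, this gives $\dot u_{jm}=0$. Inside it, this gives $\dot u_{jm}=\tau_{jm}u_{jm}$ and $\dot g_{jm}=-\tau_{jm}g_{jm}$ for a scalar $\tau_{jm}$.

Differentiate $P=\sum_ju_jg_j^\top$. For $m,n$ in the same component,
$$\dot P_{mn}=\sum_j(\tau_{jm}-\tau_{jn})(F_jP)_{mn},$$
where $j$ runs over that component. The symmetry $\dot P_{mn}=\dot P_{nm}^\top$ is exactly (10). So $\tau_{jm}$ does not depend on $m$, and $\dot u_j$ is a multiple of $u_j$. Differentiating $Au_j=\lambda_ju_j$ gives $\dot A=0$. Also, $\dot P$ vanishes within each component.

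Thus $\ker D\gamma\subseteq\mathcal N$, where $\mathcal N$ is the space of directions that change only blocks of $P$ between different components. If $G$ is connected, then $\mathcal N=0$ and $\theta$ is regular.

In general, $\gamma$ is constant on $\theta+\mathcal N$ because $A$ is block diagonal over the components. Write $\theta'=\theta+\nu+x$ with $\nu\in\mathcal N$ and $x\perp\mathcal N$. As $\theta'\to\theta$,
$$\gamma(\theta')-\gamma(\theta)=\gamma(\theta+\nu+x)-\gamma(\theta+\nu)=D\gamma(\theta)x+o(\|x\|).$$
Hence $\|A'-A\|\le\|x\|\le C\|\gamma(\theta')-\gamma(\theta)\|$.

**Part (b), an edge on no cycle.** Let $n\to m$ be such an edge. Split the clients into the ancestors of $n$ and the rest; the second group contains $m$. In this two-block notation, set
$$A(t)=\begin{pmatrix}A_{11}&0\\ tA_{21}&A_{22}\end{pmatrix},\qquad P(t)=\begin{pmatrix}P_{11}&P_{12}/t\\ P_{21}/t&P_{22}\end{pmatrix}.$$
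This is a valid system for $t$ near $1$. The lower left block of $A(t)^\ell$ is $t(A^\ell)_{21}$. So both diagonal blocks of $A(t)^\ell P(t)$ are independent of $t$. The block of the edge $n\to m$ is almost everywhere nonzero and is multiplied by $t$. Taking $t=1+s$ gives the curve.

**Part (b), an edge at a scalar client.** Let $o$ be the coordinate of that client. Let $(i,j)$ be an entry of the edge, so exactly one of $i,j$ equals $o$. Put $E=e_oe_o^\top$ and $\bar E=I-E$. For a real polynomial $\phi$ of degree less than $p$, close to the constant $1$, define
$$S=\bar E+E\phi(A),\qquad A'=SAS^{-1},\qquad P'=S\big(P\bar E+\phi(A)^{-1}PE\big).$$
Since $ES=E\phi(A)$ and $\bar ES=\bar E$, for every $\ell\ge0$ we have
$$EA'^\ell P'E=EA^\ell PE,\qquad \bar EA'^\ell P'\bar E=\bar EA^\ell P\bar E .$$
So $(A',P')$ is a system with the same $\gamma$, provided $P'$ is symmetric. Symmetry amounts to the $p-1$ equations
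$$\Phi(\phi):=E\big(\phi(A)P-P\phi(A)^{-\top}\big)\bar E=0 .$$

Consider the map $\phi\mapsto(\Phi(\phi),A'[i,j])$ from $\mathbb R^p$ to $\mathbb R^p$. Its differential at $\phi=1$ is
$$\psi\mapsto\Big(E\big(\psi(A)P+P\psi(A)^\top\big)\bar E,\ \ \big((EA-AE)\psi(A)\big)[i,j]\Big).$$
Its determinant is a polynomial in $(A,P)$. To see that this polynomial is nonzero, take $A=\Lambda+\eta e_ie_j^\top$ and a $P$ without zero entries. Divide the last coordinate by $\eta$ and let $\eta\to0$. The kernel equations become $\psi(a_o)+\psi(a_l)=0$ for all $l\ne o$, together with $\psi(a_j)=0$. These force $\psi=0$.

So the determinant is almost everywhere nonzero. The inverse function theorem then gives a smooth curve on which $\Phi=0$ and $A'[i,j]=A[i,j]+s$. ∎

### A.6 Theorem 6.4

We apply (1). If $d(\theta,\theta')\le C$, then
$$\|\theta'-\theta\|\le Ck^{-1/2},\qquad\|\gamma(\theta')-\gamma(\theta)\|\le CT^{-1/2}.$$
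Since $k\ge k_{\min}\to\infty$, the first inequality places $\theta'$ in the neighborhood covered by Propositions 6.2 and 6.3. All four upper bounds follow, and they hold for the set in Theorem 5.2(a).

For the lower bounds, move a distance $s>0$ along an edge-moving curve. This stays in $\mathcal K$ for small $s$ and changes a cross-client entry by at least $cs$.

- Any such curve has $d\le Cs\sqrt T$, because $k\le T$.
- The curve of Proposition 6.2(b) has $d\le C(s\sqrt k+s^2\sqrt T)$.
- The curve of Proposition 6.3(b) has $d\le Cs\sqrt k$.

Take $s$ to be a small multiple of $T^{-1/2}$, $\min(k^{-1/2},T^{-1/4})$ and $k^{-1/2}$, respectively. ∎

### A.7 Theorem 7.1

**Part (a).** Choose $L\to\infty$ with $L\log T=o(k)$ for bits, or $L\log T=o(\sqrt k)$ for privacy. As in A.2, the budget is respected. On the event that no product is clipped, $\tilde\Gamma(\ell)-\mathcal B\hat\Gamma(\ell)$ has expected norm $o(T^{-1/2})$, uniformly in $\ell$.

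Let $\tilde\theta$ minimize $\mathcal S$ over $\mathcal K$. By (5), $d(\tilde\theta,\theta_T)=O_P(1)$. Since $k\to\infty$, this estimator is consistent. Since $\gamma$ is bi-Lipschitz near a regular point, $\tilde\theta-\theta_T=O_P(T^{-1/2})$.

Write $X_i(\vartheta,\omega)=\sum_\ell X_{i,\ell}(\vartheta)e^{-\mathrm i\ell\omega}$ for $X_\nu$ at the system $\vartheta$ in the $i$th coordinate direction. The coefficients are real and block diagonal. By smoothness, they and their $\vartheta$-derivatives are $O((1+|\ell|)^{-3})$, locally uniformly. With $\tilde\Gamma(-\ell)=\tilde\Gamma(\ell)^\top$, the server computes
$$U_i=\frac12\sum_{|\ell|<L}\big\langle X_{i,\ell}(\tilde\theta),\ \tilde\Gamma(\ell)-\mathcal B\Gamma_{\tilde\theta}(\ell)\big\rangle,\qquad\hat\theta=\tilde\theta+J(\tilde\theta)^{+}U .$$

Insert $\Gamma_{\theta_T}(\ell)$ to split $U$ into a sampling term and a parameter term. In the sampling term, (4) and the summability of the coefficients allow us to replace $\tilde\theta$ by $\theta$, replace $\tilde\Gamma$ by $\mathcal B\hat\Gamma$, and include all lags $|\ell|<T$. The total error is $o_P(T^{-1/2})$. The parameter term is handled by Taylor expansion, Parseval's identity and (3). This gives
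$$U=U^0-J(\tilde\theta-\theta_T)+o_P(T^{-1/2}),\qquad U^0_i=\frac{y^\top\mathcal T(X_i)y-\mathbb E\,y^\top\mathcal T(X_i)y}{2T},$$
with $X_i$ evaluated at $\theta$.

For each $\nu$, the variable $\sqrt T\,\nu^\top U^0$ is a weighted sum of independent centered $\chi^2_1$ variables, with weights $O(T^{-1/2})$. By (F1), its variance satisfies
$$\frac1{2T}\operatorname{tr}\big(\mathcal T(X_\nu)\mathcal T(f_{\theta_T})\big)^2\to\nu^\top J\nu .$$
Lyapunov's theorem gives $\sqrt T\,U^0\Rightarrow N(0,J)$. Since $\hat\theta-\theta_T=J^{-1}U^0+o_P(T^{-1/2})$, part (a) follows.

**Part (b).** Let $\theta_T=\theta+\nu/\sqrt T$, and let $\Sigma_s$ interpolate linearly between $\mathcal T(f_\theta)$ and $\mathcal T(f_{\theta_T})$. Apply Lemma 5.1 with
$$D_2=T^{-1/2}\mathcal T(\dot f_\nu-fX_\nu f),\qquad D_1=T^{-1/2}\mathcal T\big(fX_\nu f+o(1)\big),$$
where the $o(1)$ is uniform in $\omega$. The within-client blocks of $D_2$ vanish by the definition of $X_\nu$. Its contribution is $O(\sqrt{k/T})\to0$. By (F1), $\frac12\operatorname{tr}(\Sigma_s^{-1}D_1)^2\to\nu^\top J\nu$ uniformly in $s$. So (F4) gives $\limsup H\le\frac12\sqrt{\nu^\top J\nu}$ for the two laws of $(\Pi,Z)$.

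Let $\mathcal L$ be the limit law in the statement. We may assume its variance $\varsigma^2$ is finite. Under $\theta$ and $\theta_T$, the statistic $\sqrt T(\hat b-b^\top\theta)$ converges to $\mathcal L$ and to its translate by $\delta=b^\top\nu$, respectively. By (F4), these limits obey the same Hellinger bound.

Let $q_0,q_1$ be their densities with respect to a common measure, and let $x_0$ be the midpoint of their means. Cauchy–Schwarz gives
$$|\delta|=\Big|\int(x-x_0)(q_1-q_0)\Big|\le2H\sqrt{\varsigma^2+\delta^2/4}\le\sqrt{\nu^\top J\nu}\,\sqrt{\varsigma^2+\delta^2/4}.$$
Take $\nu=sJ^{-1}b$ and let $s\to0$. This yields $\varsigma^2\ge b^\top J^{-1}b$. ∎
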